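# Common Trends in a Cointegrated Threshold VAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Granger–Johansen representation theorem to vector autoregressions whose regime depends on the level of an integrated series. The intercepts, adjustment coefficients, cointegrating relations, short-run dynamics and variances may all switch, abruptly or smoothly. The common trends converge to a skew (or Walsh) Brownian motion, together with a monotone local time component that is generated by the switching itself and is present in none of the regimes. The kinked Brownian motion of earlier work is the only such limit that is a continuous function of the cumulated shocks. The joint spectral radius condition is replaced by a condition on the noise-free model that is necessary and sufficient for exponential stability. We also obtain a law of large numbers, a central limit theorem, and a test of the cointegrating rank whose null distribution is free of nuisance parameters.

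## 1 Introduction

Threshold and smooth transition vector autoregressions (VARs) are the usual means of letting the dynamics of an economy depend on its state (Tong, 1990; Tsay, 1998; Teräsvirta, Tjøstheim and Granger, 2010). That state is often the level of an interest rate, an inflation rate or a debt ratio, all of which are commonly modelled as integrated. In a linear VAR the long-run behaviour of such series is described by the Granger–Johansen representation theorem (GJRT; Johansen, 1995), on which inference about cointegration is built.

To our knowledge, no comparable description is available for a general threshold VAR whose threshold variable is integrated. Work on threshold cointegration makes the regime depend on a stationary quantity (Balke and Fomby, 1997; Saikkonen, 2008). Thresholds in nonstationary levels have been treated in first-order univariate models (Liu, Ling and Shao, 2011), in a first-order bivariate model with a compact inner regime (Cai, Gao and Tjøstheim, 2017), and in regressions (Chen and Stengos, 2026).

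The main advances are due to Duffy, Mavroeidis and Wycherley (2025, henceforth DMW), who extend the GJRT to the censored and kinked structural VAR (CKSVAR), and to Duffy and Mavroeidis (2024), who treat additively separable models. Both require a continuous autoregressive function, additive shocks and a bound on a joint spectral radius (JSR). In the latter paper, and in DMW's case (ii), some function of the data is moreover an exact random walk. An ordinary threshold VAR does not have this structure.

Our starting point is the law of large numbers (LLN) of Duffy and Jiao (2025, henceforth DJ). They observe that an integrated series spends nearly all its time far from the threshold, where a CKSVAR is well approximated by one of two linear processes. That approximation fails on about $n^{1/2}$ dates, which an LLN can ignore. But $n^{1/2}$ is also the size of the common trends. In this paper we determine what those dates contribute.

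Our main result, Theorem 3.1, is that the standardised series converges to a solution of

$$dZ=C(Z)\,dU+\gamma\,dL. \tag{1.1}$$

Here $U$ is the limit of the cumulated shocks, $C(Z)$ is the long-run impact matrix of the current regime, and $L$ is local time at the threshold. The vector $\gamma$ depends on how the model behaves at the threshold. So two models that coincide within every regime can have different common trends. In general the long-run position of the system depends on the order in which shocks arrive, and Corollary 3.1 identifies the exceptions. Theorem 3.2 gives an LLN of DJ's type and the corresponding central limit theorem (CLT), which has a local time bias. Theorem 4.1 gives a pivotal test of the number of common trends. It covers regulated as well as kinked trends, unknown fixed thresholds, censoring, and initial values of order $n^{1/2}$, whereas DJ's null distribution is derived for the kinked case, with the threshold variable started near a known threshold.

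Limits of the form (1.1) are known for lattice random walks perturbed on a membrane (Harrison and Shepp, 1981; Iksanov and Pilipenko, 2016; Bogdanskii, Pavlyukevich and Pilipenko, 2023; Pavlyukevich and Pilipenko, 2024), and for periodic diffusions with an interface (Hairer and Manson, 2011). From the work on random walks we take the plan of applying an ergodic theorem to the perturbations and then a martingale characterisation to the limit. A VAR differs in having unbounded equilibrium errors. These feed back into the trend at each switch, may be amplified by switching, and can cause a switch from arbitrarily far away. Controlling them is the main work of the proof.

Section 2 sets out the model, Section 3 the limit theory, and Section 4 the test. Section 5 concludes. Proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $c,C$ are generic positive constants. We write $\rightsquigarrow$ for weak convergence under the topology of uniform convergence on compact time intervals. For $v\in\mathbb R^p$, the vector $\iota v\in\mathbb R^{kp}$ stacks $k$ copies of $v$.

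## 2 Model: a VAR with regimes determined by levels

### 2.1 Framework

Let $z_t\in\mathbb R^p$ and $\mathbf z_t=(z_t^\top,\dots,z_{t-k+1}^\top)^\top$. For a measurable function $g$, suppose that

$$z_t=g(\mathbf z_{t-1},u_t),\qquad t\ge1. \tag{2.1}$$

**Assumption DGP.**

1. $\{u_t\}_{t\in\mathbb Z}$ is i.i.d. in $\mathbb R^p$, with mean zero, variance $I_p$, and $\mathbb E\|u_t\|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.
2. $\|g(\mathbf z,u)\|\le C(1+\|\mathbf z\|+\|u\|)$.
3. For all compact $K_1\subset\mathbb R^{kp}$ and $K_2\subset\mathbb R^p$ there is an $\epsilon>0$ such that, for every $\mathbf z\in K_1$, the law of $g(\mathbf z,u_1)$ dominates $\epsilon$ times Lebesgue measure on $K_2$.

### 2.2 The cointegrated model

Away from the threshold, the model will agree with one of $J\ge1$ linear VARs,

$$g_j(\mathbf z_{t-1},u_t)=c_j+\sum_{i=1}^k\Phi_{j,i}z_{t-i}+\Upsilon_ju_t,\qquad \Pi_j=\sum_{i=1}^k\Phi_{j,i}-I_p.$$

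Let $T\subset\mathbb R^p$ be a subspace of dimension $q-1\ge0$. It contains the trending directions that do not affect the regime. Let $v_1,\dots,v_J$ be nonzero vectors orthogonal to $T$, no two pointing in the same direction. The attractor of the model will be

$$\mathcal M=\bigcup_j\mathcal M_j,\qquad \mathcal M_j=\{av_j+v: a\ge0,\ v\in T\},$$

a union of half-spaces with common boundary $T$. We use the following functions of $\mathbf z$:

- $\zeta(\mathbf z)$ is the orthogonal projection of $\mathbf z$ onto $(\iota T)^\perp$;
- $d(\mathbf z)$ is the distance from $\mathbf z$ to $\iota\mathcal M$;
- $j(\mathbf z)$ is the smallest $j$ for which $\iota\mathcal M_j$ attains that distance.

The last two depend only on $\zeta(\mathbf z)$. Their values at $\mathbf z_t$ are written $\zeta_t,d_t,j_t$.

**Assumption CVAR.**

1. For each $j$, $\det(I_p-\sum_i\Phi_{j,i}\mathfrak z^i)$ has $q$ roots at one and the rest outside the unit circle, $c_j\in\operatorname{sp}\Pi_j$, and $\Upsilon_j$ is invertible.
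2. $\ker\Pi_j=T\oplus\operatorname{sp}v_j$.
3. $g(\mathbf z+\iota v,u)=g(\mathbf z,u)+v$ for all $v\in T$.
4. There is a $K$ such that, whenever $\|\zeta(\mathbf z)\|\ge K(1+d(\mathbf z)+\|u\|)$,
$$\|g(\mathbf z,u)-g_{j(\mathbf z)}(\mathbf z,u)\|\le C\|\zeta(\mathbf z)\|^{-1-\delta}.$$

Each regime is thus an ordinary cointegrated VAR with $q$ trends and no drift. Near the threshold $g$ may be discontinuous, and is restricted only by DGP, CVAR.3 and the stability condition below. By CVAR.3, $\{\zeta_t\}$ is a Markov chain.

Factor $\Pi_j=\alpha_j\beta_j^\top$, and let $\Gamma_j=I_p+\sum_i(i-1)\Phi_{j,i}$. The long-run impact matrix of regime $j$ is

$$C_j=\beta_{j\perp}(\alpha_{j\perp}^\top\Gamma_j\beta_{j\perp})^{-1}\alpha_{j\perp}^\top\Upsilon_j=v_ja_j^\top+B_j,$$

where the columns of $B_j$ lie in $T$. Since $C_j$ has range $\ker\Pi_j$, we have $a_j\ne0$. We scale $v_j$ so that $\|a_j\|=1$.

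**Assumption INIT.** $\mathbf z_0$ is non-random and may depend on $n$, with $d_0$ bounded and $n^{-1/2}z_0\to\mathcal Z_0$.

### 2.3 Stability

Switching between stable regimes can be explosive, so some further condition is needed. In the tradition of Chan and Tong (1985), we place it on the noise-free model. Call $\{\bar\zeta_t\}_{t\ge0}$ a *skeleton path* if there are constants $\varsigma_m\to\infty$ and solutions of (2.1) such that, for each $t$,

$$\zeta_t^{(m)}/\varsigma_m\to\bar\zeta_t,\qquad u_t^{(m)}/\varsigma_m\to0.$$

**Assumption STAB.** Every skeleton path satisfies $\inf_td(\bar\zeta_t)=0$.

This asks for no rate and no uniformity, and it concerns only those sequences of regimes that the model can generate.

**Proposition 2.1.** *Suppose DGP and CVAR hold. Then STAB holds if and only if there are $C<\infty$ and $\eta\in(0,1)$ such that every solution of (2.1) satisfies*

$$d_t\le C\Big[\eta^td_0+\sum_{s=1}^t\eta^{t-s}(1+\|u_s\|)\Big]. \tag{2.2}$$

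### 2.4 Examples

Write $z_t=(y_t,x_t^\top)^\top$. In all examples $u_t$ has a density that is locally bounded away from zero.

**Example 2.1** (threshold VAR). For a threshold $\bar y$ and a delay $l\in\{1,\dots,k\}$, let $g=g_1$ if $y_{t-l}\ge\bar y$, and $g=g_2$ otherwise. Suppose both regimes satisfy CVAR.1 with $\operatorname{rk}\Pi_j=p-q$, and that $y$ does not vanish identically on either kernel. Then CVAR holds if

$$\ker\Pi_1\cap\{y=0\}=\ker\Pi_2\cap\{y=0\}, \tag{2.3}$$

with $T$ equal to this subspace. Skeleton paths solve the model with the intercepts, threshold and shocks set to zero, either regime being allowed when $y_{t-l}=0$. We may also insert intermediate regimes whose matrices $\Pi$ vanish on $T$. If $\Upsilon_1=\Upsilon_2$, we may replace the indicator by a logistic weight.

Condition (2.3) is needed for a continuous limit. Suppose $v\in\ker\Pi_1\cap\{y=0\}$ and $\Pi_2v\neq0$, and start at $\mathbf z_0=n^{1/2}\iota v$. With positive probability, not depending on $n$, regime 2 is entered by a fixed date. At that point $\Delta z_t=n^{1/2}\Pi_2v+O_p(1)$.

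**Example 2.2** (CKSVAR). In DMW's notation take $T=\{(0,x):\Pi^xx=0\}$. Their case (i) satisfies CVAR with $J=1$, and their case (ii) does so with $J=2$. Skeleton paths solve the model with $c=0$ and $u_t=0$. In case (ii) their JSR condition makes the equilibrium errors and differences decay along such paths, and so implies STAB.

STAB also covers models that they exclude. For instance, $y_t=\max\{y_{t-1},0\}-2\min\{y_{t-1},0\}+u_t$ has an explosive lower regime, yet its skeleton reaches $\mathcal M=[0,\infty)$ in one step. On the other hand, DMW need neither independent shocks nor DGP.3.

## 3 The common trends

### 3.1 Fundamental ideas

Write regime $j$ in companion form as $\mathbf z_t=F_j\mathbf z_{t-1}+S(c_j+\Upsilon_ju_t)$, where $S=(I_p,0,\dots,0)^\top$. Let $P_j$ be the spectral projection of $F_j$ for the eigenvalue one. By the linear GJRT (Johansen, 1995, Thm. 4.2),

- $P_j$ has range $\iota\ker\Pi_j$;
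- $P_jSc_j=0$ and $P_jS\Upsilon_j=\iota C_j$;
- $A_j=F_j-P_j$ has spectral radius below one.

Write $P_j\mathbf z=\iota[\ell_j(\mathbf z)v_j+h_j(\mathbf z)]$, with $h_j(\mathbf z)\in T$. We decompose the state according to the nearest regime:

$$R_{j,t}=\mathbf 1\{j_t=j\}[\ell_j(\mathbf z_t)]_+,\qquad H_t=h_{j_t}(\mathbf z_t),\qquad w_t=(I-P_{j_t})\mathbf z_t.$$

Then $z_t=\sum_jv_jR_{j,t}+H_t+O(d_t)$. Define remainders $r_{j,t}$ and $r_{0,t}$ by

$$\Delta R_{j,t}=\mathbf 1\{j_{t-1}=j\}a_j^\top u_t+r_{j,t},\qquad \Delta H_t=B_{j_{t-1}}u_t+r_{0,t}. \tag{3.1}$$

Put $\omega_t=1+d_{t-1}+\|u_t\|$. Call date $t$ *regular* if $\|\zeta_{t-1}\|\ge K\omega_t$, and *irregular* otherwise. The constant $K$ may be enlarged at will. Let

$$b_t=\omega_t\mathbf 1\{t\text{ irregular}\}+(1+\|\zeta_{t-1}\|)^{-1-\delta}.$$

A sequence $\phi_t=\phi(\zeta_{t-1},u_t)$ is *local* if $\|\phi_t\|\le Cb_t$. The remainders in (3.1) are local (Lemma A.1). The next result shows that local sequences can be averaged.

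**Proposition 3.1.** *Suppose DGP, CVAR and STAB hold. Then $\{\zeta_t\}$ is Harris recurrent, with an invariant measure $\pi$ that is unique up to scale. For every local $\phi$, the integral*

$$\langle\phi\rangle=\int\mathbb E\phi(\zeta,u_1)\,\pi(d\zeta)$$

*converges absolutely. Moreover $\langle r_j\rangle>0$ for $j=1,\dots,J$.*

We scale $\pi$ so that $\sum_{j\geq 1}\langle r_j\rangle=1$, and set

$$\theta_j=\langle r_j\rangle,\qquad \gamma=\sum_j\theta_jv_j+\langle r_0\rangle.$$

### 3.2 Representation

The limit is built from a standard $p$-dimensional Brownian motion $U$ and from continuous processes $R=(R_1,\dots,R_J)$ and $L$, all adapted to a filtration for which $U$ is a Brownian motion. We require that:

- each $R_j\ge0$, and at most one is positive at any time;
- the set of times at which $R=0$ has Lebesgue measure zero;
- $L$ is nondecreasing, starts at zero, and increases only when $R=0$;
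- with $\mathbf 1_j=\mathbf 1\{R_j>0\}$,

$$R_j(\lambda)=R_j(0)+\int_0^\lambda\mathbf 1_j\,a_j^\top dU+\theta_jL(\lambda). \tag{3.2}$$

The initial value is fixed by $\mathcal Z_0-\sum_jv_jR_j(0)\in T$.

These requirements determine the law of $(U,R,L)$, by Lemma A.5. The process $R$ is a Walsh Brownian motion: $\rho=\sum_jR_j$ is a reflected Brownian motion, each of whose excursions is assigned independently to regime $j$ with probability $\theta_j$. When $J=2$, $R_1-R_2$ is a skew Brownian motion.

**Theorem 3.1.** *Suppose DGP, CVAR, STAB and INIT hold. Then $\max_{t\le n}d_t=o_p(n^{1/2})$. Jointly with $n^{-1/2}\sum_{t\le n\lambda}u_t\rightsquigarrow U(\lambda)$ and $n^{-1/2}R_{j,\lfloor n\lambda\rfloor}\rightsquigarrow R_j(\lambda)$,*

$$n^{-1/2}z_{\lfloor n\lambda\rfloor}\rightsquigarrow Z(\lambda)=\mathcal Z_0+\sum_{j=1}^J\int_0^\lambda\mathbf 1_j\,C_j\,dU+\gamma L(\lambda), \tag{3.3}$$

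*and, for every local $\phi$,*

$$n^{-1/2}\sum_{t\le n\lambda}\phi_t\rightsquigarrow\langle\phi\rangle L(\lambda). \tag{3.4}$$

*The process $Z$ takes values in $\mathcal M$, and $Z-\sum_jv_jR_j\in T$.*

With $J=1$, (3.3) is a regulated Brownian motion. The following examples show three kinds of behaviour with $J\geq2$. Each starts at zero.

**Example 3.1** (a trend created by switching). Let $\Delta y_t=u_{1t}$ and

$$\Delta x_t=[\varphi^+\mathbf 1\{y_{t-1}\ge0\}+\varphi^-\mathbf 1\{y_{t-1}<0\}]\Delta y_{t-1}+u_{2t}.$$

Skeleton paths are constant after two steps, so STAB holds. Put $f(y)=\varphi^+\max\{y,0\}+\varphi^-\min\{y,0\}$, and let $\chi_t$ indicate a change in $\mathbf 1\{y_t\ge0\}$ at date $t$. Then

$$\Delta x_{t+1}=\Delta f(y_t)+(\varphi^+-\varphi^-)|y_{t-1}|\chi_t+u_{2,t+1}.$$

Under $\pi$, $y$ is distributed as a multiple of Lebesgue measure, so $\langle|y_{t-1}|\chi_t\rangle=\langle|y_t|\chi_t\rangle$. Both equal $1/2$, because $\Delta|y_t|=\operatorname{sgn}(y_{t-1})u_{1t}+2|y_t|\chi_t$, with $\operatorname{sgn}0=1$. By (3.4),

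$$X=f(Y)+U_2+\tfrac12(\varphi^+-\varphi^-)L.$$

The CKSVAR $\Delta x_t=\Delta f(y_{t-1})+u_{2t}$ has the same two regimes, but its limit is $f(Y)+U_2$. In the threshold VAR, a difference in short-run coefficients shifts $x_t$ permanently, and always in the same direction, whenever the threshold is crossed.

**Example 3.2** (skewness). Let $\Delta y_t=\mu\mathbf 1\{|y_{t-1}|\le1\}+u_t$. Both outer regimes are the same random walk. Nevertheless $\theta_1-\theta_2=\mu\,\pi([-1,1])$, which is nonzero unless $\mu=0$.

**Example 3.3** (branching). Take three rays in $\mathbb R^2$ at angles of $120^\circ$. Let $z_t$ be $u_t$ plus the projection of $z_{t-1}$ onto the nearest ray. The limit is a Walsh Brownian motion with three rays. By Tsirelson (1997) it is not adapted to the filtration of $U$, so even the whole history of the limiting shocks does not determine the trend.

In the linear GJRT, and in the setting of DJ, the trend is a function of the current value of $U$. We can say exactly when this happens.

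**Corollary 3.1.** *In Theorem 3.1, let $\mathcal Z_0=0$. Then $Z=\Psi(U)$ for some continuous $\Psi:\mathbb R^p\to\mathbb R^p$ if and only if*

$$J=2,\qquad a_2=-a_1,\qquad C_1=C_2\ \text{on }a_1^\perp,\qquad \gamma=\tfrac12(C_1-C_2)a_1.$$

*In that case $Z=C_2U+(C_1-C_2)a_1[a_1^\top U]_+$, a kinked Brownian motion.*

### 3.3 LLN and CLT for regime-switching processes

Let $\{w_t^j\}$ be the stationary solution of $w_t^j=\mathcal A_j(w_{t-1}^j,u_t)$, where

$$\mathcal A_j(w,u)=A_jw+(I-P_j)S(c_j+\Upsilon_ju).$$

These are the approximating linear processes of DJ.

**Theorem 3.2.** *Suppose DGP, CVAR, STAB and INIT hold.*

*(i) If $\phi$ is continuous and $|\phi(w)|\le C(1+\|w\|^2)$, then*

$$\sup_{\lambda\le1}\Big\|\frac1n\sum_{t\le n\lambda}[\phi(w_t)-\mathbb E\phi(w_0^j)]\,\mathbf 1\{j_t=j\}\begin{bmatrix}1\\ n^{-1/2}z_t\end{bmatrix}\Big\|\overset p\to0.$$

*(ii) Let $\phi_1,\dots,\phi_J$ be real Lipschitz functions, and $\mu_j=\mathbb E\phi_j(w_0^j)$. Let $s_j$ be the long-run covariance of $u_t$ with $\phi_j(w_t^j)$, and write the long-run variance of $\phi_j(w_t^j)$ as $\|s_j\|^2+\tilde s_j^2$. There is a constant $\gamma_\phi$ such that, jointly with (3.3),*

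$$n^{-1/2}\sum_{t\le n\lambda}[\phi_{j_t}(w_t)-\mu_{j_t}]\rightsquigarrow\sum_j\int_0^\lambda\mathbf 1_j\,(s_j^\top dU+\tilde s_j\,d\tilde U)+\gamma_\phi L(\lambda),$$

*where $\tilde U$ is a standard Brownian motion independent of $(U,R,L)$.*

The constant $\gamma_\phi$ is identified in (B.3). Thus the linear approximations give the correct limit at order $n$. At order $n^{1/2}$ they miss a multiple of $L$.

## 4 Inference on the number of common trends

DJ modify the variance ratio test of Breitung (2002) to allow for a kinked Brownian limit. By Corollary 3.1 that limit is exceptional. In general $Z$ depends on $\theta$, $\gamma$, the matrices $C_j$ and $\mathcal Z_0$. But within a single excursion from the threshold, $Z$ is an affine function of $U$, and these parameters can be removed by a linear transformation. We therefore apply the unmodified Breitung statistic to each long excursion. This carries further DJ's idea of conditioning on the time spent in each regime.

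**Assumption THR.** $J\le2$. The first coordinate $y$ vanishes on $T$, is positive at $v_1$, and is negative at $v_2$ if $J=2$.

This holds in Examples 2.1 and 2.2. A *crossing* is a date $t\le n$ at which $\mathbf 1\{y_t\ge0\}$ changes. A *spell* is the set of dates from one crossing up to, but excluding, the next. Fix $\tau\in(0,1)$, and let $M_n$ be the number of spells of length greater than $\tau n$.

Consider the $i$th of these spells in calendar order, and let $N$ be its length. Let $\bar z_t$ denote the data demeaned over the spell, and $\bar S_t$ their partial sums from its start. Let $\nu_1\le\dots\le\nu_p$ solve

$$\det\Big(\nu\sum_t\bar S_t\bar S_t^\top-\sum_t\bar z_t\bar z_t^\top\Big)=0.$$

To test $H_0:q=q_0$, put $\Lambda_{n,i}=N^2(\nu_1+\dots+\nu_{q_0})$.

For the limit, let $W^e$ consist of a standard Brownian excursion on $[0,1]$ and $q-1$ standard Brownian motions, all independent. Put $\bar W=W^e-\int_0^1W^e$ and $\bar V(\lambda)=\int_0^\lambda\bar W$, and define

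$$\Lambda^{(q)}=\operatorname{tr}\Big[\int_0^1\bar W\bar W^\top\Big(\int_0^1\bar V\bar V^\top\Big)^{-1}\Big].$$

**Theorem 4.1.** *Suppose DGP, CVAR, STAB, INIT and THR hold. Then $M_n\rightsquigarrow M$, where $\mathbb P\{M\ge1\}>0$. Further:*

*(i) if $q_0=q$, then $(M_n;\Lambda_{n,1},\dots,\Lambda_{n,M_n})\rightsquigarrow(M;\Lambda_1,\dots,\Lambda_M)$, where given $M$ the $\Lambda_i$ are independent copies of $\Lambda^{(q)}$;*

*(ii) if $q_0>q$, then given $M_n\ge1$, $\min_i\Lambda_{n,i}\overset p\to\infty$.*

*The same holds if only the spells with $y_t\ge0$ are used.*

We may therefore compare $\sum_i\Lambda_{n,i}$ with an upper quantile of the sum of $M_n$ independent copies of $\Lambda^{(q_0)}$. Given $M_n\ge1$, this test has the nominal asymptotic size whenever those quantiles are continuity points, and it is consistent against $q<q_0$. As in DJ, one tests downwards from $q_0=p$.

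The test requires no knowledge of the lag order, the transition function, the location of a fixed threshold, or whether $J$ is one or two. By the last assertion of the theorem, it can also be used when $y_t$ is censored at zero. The price is that observations outside the long spells are discarded.

## 5 Conclusion

When an integrated series determines the regime of a VAR, the common trends depend on the dates at which the regime switches as well as on the regimes themselves. We have derived their limit, and used it to construct a pivotal rank test. Two matters are left open. The theory allows only one boundary $T$, and so excludes intersecting thresholds in several independently trending series. We have also not studied the test in finite samples.

## A Auxiliary lemmas

DGP and CVAR are maintained throughout, and STAB from Lemma A.2 onwards. The logical order is Lemma A.1, Proposition 2.1, Lemmas A.2 and A.3, Proposition 3.1, and then the rest. Put $\rho_t=\sum_jR_{j,t}$, and let $\mathbb E_\zeta$ denote expectation given $\zeta_0=\zeta$.

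We use three known results.

**(H)** Suppose an irreducible chain returns almost surely to a small set $\mathcal K$ from every state. Then it is Harris recurrent, and has a $\sigma$-finite invariant measure $\pi$, unique up to scale. This measure is finite on $\mathcal K$ and dominates every irreducibility measure. With $\sigma^+$ the first return time to $\mathcal K$,

$$\pi(D)=\int_{\mathcal K}\pi(d\zeta)\,\mathbb E_\zeta\sum_{t=1}^{\sigma^+}\mathbf 1_D(\zeta_t).$$

In particular, $\pi|_{\mathcal K}$ is invariant for $\zeta_{\sigma^+}$. For $\pi$-integrable $f_1,f_2$ with $\pi(f_2)\neq0$, the ratio of their partial sums tends to $\pi(f_1)/\pi(f_2)$ almost surely, from every initial state. (Meyn and Tweedie, 2009, Prop. 9.1.7 and Thms. 10.0.1, 10.4.9 and 17.3.2.)

**(W)** Suppose $R$ and $L$ have the three path properties listed before (3.2), and each $R_j-\theta_jL$ is a square integrable martingale with quadratic variation $\int\mathbf 1_j\,d\lambda$. Then $R$ is a Walsh Brownian motion with weights $\theta$, and $L$ is its local time. (Barlow, Pitman and Yor, 1989; in this form, Pavlyukevich and Pilipenko, 2024, Thm. 2.2.)

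**(E)** Given the zero set of a reflected Brownian motion, its excursions, rescaled to unit length, are independent standard Brownian excursions. The support of its local time is its zero set. (Revuz and Yor, 1999, Chs. VI and XII.)

**Lemma A.1.** *For $K$ large enough:*

*(i) $\|z_t-\sum_jv_jR_{j,t}-H_t\|+\|w_t\|\le Cd_t$, $\ \rho_t\le C\|\zeta_t\|$, and $\|\zeta_t\|\le C(\rho_t+d_t)$;*

*(ii) $d_t+\|\Delta\mathbf z_t\|\le C\omega_t$;*

*(iii) if $t$ is regular and $j=j_{t-1}$, then $j_t=j$, both $\ell_j(\mathbf z_{t-1})$ and $\ell_j(\mathbf z_t)$ are positive, and $w_t=\mathcal A_j(w_{t-1},u_t)+O(\|\zeta_{t-1}\|^{-1-\delta})$;*

*(iv) $r_{0,t},r_{1,t},\dots,r_{J,t}$ are local.*

**Lemma A.2.** *For every $\zeta$ and every stopping time $\sigma$,*

$$\mathbb E_\zeta\sum_{t=1}^\sigma b_t\le C[1+d(\zeta)]+C\,\mathbb E_\zeta\sum_{t=1}^\sigma(1+\|\zeta_{t-1}\|)^{-1-\delta}.$$

**Lemma A.3.** *Let $\kappa=\delta/2$ and $V(\zeta)=(1+\|\zeta\|)^{1-\kappa}+d(\zeta)$. There is a closed ball $\mathcal K$ about the origin such that, for every $\zeta$, the time $\sigma=\inf\{t\ge0:\zeta_t\in\mathcal K\}$ is almost surely finite, and*

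$$\mathbb E_\zeta\sum_{t=1}^\sigma b_t\le CV(\zeta).$$

**Lemma A.4.** *Suppose INIT holds, and let $N_t=\pi(\mathcal K)^{-1}\sum_{s=1}^t\mathbf 1_{\mathcal K}(\zeta_{s-1})$. For every local $\phi$,*

$$\max_{t\le n}\Big\|\sum_{s\le t}\phi_s-\langle\phi\rangle N_t\Big\|=o_p(n^{1/2}+N_n).$$

**Lemma A.5.** *Let $(U,R,L)$ satisfy (3.2) and the accompanying conditions, with $U$ of any dimension. Let $O_j$ be orthogonal matrices with first rows $a_j^\top$. Then $W=\sum_j\int\mathbf 1_jO_j\,dU$ is a standard Brownian motion, $R$ is a Walsh Brownian motion with weights $\theta$, and $R$ is independent of $W_{-1}=(W_2,W_3,\dots)$. The law of $(U,R,L)$ is unique.*

## B Proofs of main results

### B.1 Proof of Proposition 2.1

If (2.2) holds, dividing by $\varsigma_m$ gives $d(\bar\zeta_t)\le C\eta^td(\bar\zeta_0)$ on every skeleton path. This implies STAB.

Now suppose STAB holds. We claim that there is an $m$ such that, for every solution of (2.1),

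$$\min_{1\le s\le m}d_s\le\tfrac12d_0+m\Xi,\qquad \Xi=1+\sum_{i=1}^m\|u_i\|. \tag{B.1}$$

If not, choose a violating solution for each $m$. Since $d_1\le C(d_0+\Xi)$, we have $d_0\to\infty$ and $\Xi/d_0\to0$ as $m\to\infty$. By Lemma A.1(ii), $d_s$ and $\|\zeta_s-\zeta_0\|$ are $O(d_0)$ for each fixed $s$. There are two cases.

*Case 1: $\|\zeta_0\|/d_0$ is bounded along a subsequence.* A diagonal argument with $\varsigma_m=d_0$ yields a skeleton path. Since $d$ is continuous and positively homogeneous, $d(\bar\zeta_s)\ge1/2$ for all $s$. This contradicts STAB.

*Case 2: $\|\zeta_0\|/d_0\to\infty$.* For fixed $s$, the dates $1,\dots,s$ are regular once $m$ is large, and share one regime $j$. Then $P_j\mathbf z_s\in\iota\mathcal M_j$ by Lemma A.1(iii), and so

$$d_s\le\|w_s\|\le C\|A_j^s\|d_0+o(d_0).$$

Choosing $s$ with $C\max_j\|A_j^s\|<1/4$ gives a contradiction. This proves (B.1).

Fix $t$, and set the shocks after $t$ to zero, which does not affect $d_t$. Apply (B.1) repeatedly. This gives dates $0=t_0<t_1<\cdots$, at most $m$ apart, with

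$$d_{t_{i+1}}\le\tfrac12d_{t_i}+m\Big(1+\sum_{s=t_i+1}^{t_i+m}\|u_s\|\Big).$$

Each shock appears in at most $m$ of these sums. Iterate up to the last $t_i\le t$, and use Lemma A.1(ii) for the fewer than $m$ steps that remain. This gives (2.2) with $\eta=2^{-1/m}$. ∎

### B.2 Proof of Proposition 3.1

*Recurrence.* Apply DGP.3 $k$ times and project onto $(\iota T)^\perp$. For $\zeta_0$ in any compact set, the law of $\zeta_k$ dominates a fixed multiple of Lebesgue measure on any other given compact set. So the chain is Lebesgue irreducible, and $\mathcal K$ is small. By Lemma A.3, (H) applies.

*Integrability.* Since $u_t$ is independent of the past, (H) gives

$$\langle\phi\rangle=\int_{\mathcal K}\pi(d\zeta)\,\mathbb E_\zeta\sum_{t=1}^{\sigma^+}\phi_t$$

for $\phi\ge0$. By Lemma A.3,

$$\sup_{\zeta\in\mathcal K}\mathbb E_\zeta\sum_{t=1}^{\sigma^+}b_t\le\sup_{\zeta\in\mathcal K}\mathbb E_\zeta[b_1+CV(\zeta_1)]<\infty. \tag{B.2}$$

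So every local $\phi$ is integrable, and the same formula holds for it.

*Positivity.* Regard $R_{j,t}$ as a function $R_j(\zeta_t)$, and define

$$\psi_j(\zeta)=R_j(\zeta)+\mathbb E_\zeta\sum_{t=1}^\sigma r_{j,t}-\mathbb E_\zeta R_j(\zeta_\sigma).$$

By (3.1) and optional stopping,

$$\mathbb E_\zeta R_j(\zeta_{\sigma\wedge N})=R_j(\zeta)+\mathbb E_\zeta\sum_{t\le\sigma\wedge N}r_{j,t}.$$

Let $N\to\infty$, using Fatou's lemma on the left and Lemma A.3 on the right. This shows that $\psi_j\ge0$. Clearly $\psi_j=0$ on $\mathcal K$.

Lemma A.3 also gives $\psi_j\ge R_j-CV$. On the unit ball about $a\iota v_j$, with $a$ large, we have $R_j\ge a-C$ and $V\le Ca^{1-\kappa}$. So $\psi_j>0$ on an open set, and $\pi\{\psi_j>0\}>0$.

By the Markov property and (3.1), for every $\zeta$,

$$\mathbb E_\zeta\psi_j(\zeta_1)=R_j(\zeta)+\mathbb E_\zeta\sum_{t=1}^{\sigma^+}r_{j,t}-\mathbb E_\zeta R_j(\zeta_{\sigma^+}).$$

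For $\zeta\notin\mathcal K$ the right side equals $\psi_j(\zeta)$. Its integral over $\mathcal K$ is $\langle r_j\rangle$, by the invariance of $\pi|_{\mathcal K}$. It follows by induction that

$$\int_{\mathcal K}\pi(d\zeta)\,\mathbb E_\zeta[\psi_j(\zeta_t)\mathbf 1\{\sigma^+\ge t\}]=\langle r_j\rangle\qquad\text{for all }t\ge1.$$

By (H), the sum of the left side over $t$ is $\int\psi_j\,d\pi>0$. Hence $\langle r_j\rangle>0$. ∎

### B.3 Proof of Theorem 3.1

We write the estimates for $\lambda\le1$. They hold equally on any bounded interval. By (2.2) and INIT, $\sup_t\mathbb E\omega_t^{2+\delta}$ is bounded in $n$. Hence $\max_{t\le n}(\omega_t+d_t)=o_p(n^{1/2})$.

*Step 1: local time.* Let $\rho_n$, $L_n$ and $W_{n,1}$ be $n^{-1/2}$ times $\rho_t$, $N_t$ and $\sum_{s\le t}a_{j_{s-1}}^\top u_s$, evaluated at $t=\lfloor n\lambda\rfloor$. The last is a martingale with constant conditional variances that satisfies Lyapunov's condition. It therefore converges to a standard Brownian motion. Summing (3.1) over $j$ and using Lemma A.4,

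$$\rho_n=\rho_n(0)+W_{n,1}+L_n+e_n,\qquad \bar e_n:=\sup_{\lambda\le1}|e_n(\lambda)|=o_p(1+L_n(1)).$$

Put $\tilde L_n(\lambda)=\sup_{\mu\le\lambda}[-\rho_n(0)-W_{n,1}(\mu)]_+$. Since $\rho_n\ge0$ and $L_n$ is nonnegative and nondecreasing, $L_n\ge\tilde L_n-\bar e_n$.

For an upper bound, suppose $L_n(\lambda)>0$, and let $s<\lfloor n\lambda\rfloor$ be the last date with $\zeta_s\in\mathcal K$. Then $\rho_n(s/n)$ and $L_n(\lambda)-L_n(s/n)$ are both $O(n^{-1/2})$. So $L_n(\lambda)\le\tilde L_n(\lambda)+\bar e_n+O(n^{-1/2})$.

As $\tilde L_n(1)=O_p(1)$, we obtain $L_n(1)=O_p(1)$, and then $\sup|L_n-\tilde L_n|\overset p\to0$. By Lemma A.4, for every local $\phi$ and uniformly in $\lambda$,

$$n^{-1/2}\sum_{t\le n\lambda}\phi_t=\langle\phi\rangle L_n(\lambda)+o_p(1).$$

*Step 2: tightness.* Define

$$U_{n,j}(\lambda)=n^{-1/2}\sum_{t\le n\lambda}\mathbf 1\{j_{t-1}=j\}u_t,\qquad m_{n,j}(\lambda)=n^{-1}\sum_{t\le n\lambda}\mathbf 1\{j_{t-1}=j\}.$$

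The $U_{n,j}$ are orthogonal martingales with predictable variations $m_{n,j}I_p$. They satisfy Lyapunov's condition, and have bounded moments of order $2+\delta$ by Burkholder's inequality. They are therefore tight, with continuous limits. By (3.1) and Step 1, so are the standardised $R_{j,t}$ and $H_t$.

Along a subsequence, let $(U_j,m_j,R_j,H,L)$ be the joint limit. By uniform integrability, the $U_j$ are orthogonal martingales in the filtration of the limit, with variations $m_jI_p$. Their sum $U$ is a standard Brownian motion. Moreover

$$R_j=R_j(0)+a_j^\top U_j+\theta_jL,\qquad H=H(0)+\sum_jB_jU_j+\langle r_0\rangle L.$$

*Step 3: identification.* At most one $R_j$ is positive at any time, since this is true before the limit. By Step 1, $\rho=\sum_jR_j$ is the Skorokhod reflection of a Brownian motion, with regulator $L$. So its zero set is null, and $L$ increases only on that set.

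If $R_{j,t}>0$ then $j_t=j$. Hence $m_j$ grows at unit rate wherever $R_j>0$. Since $\sum_jm_j(\lambda)=\lambda$, it follows that $m_j=\int\mathbf 1_j\,d\lambda$. The martingale $U_j-\int\mathbf 1_j\,dU$ then has zero quadratic variation, and so vanishes.

Thus (3.2) holds. By Lemma A.5 the limit does not depend on the subsequence. Lemma A.1(i) gives $Z=\sum_jv_jR_j+H$, which is (3.3), and Step 1 gives (3.4). ∎

### B.4 Proof of Corollary 3.1

Suppose $Z=\Psi(U)$. Since $U$ has full support, $\Psi$ maps into $\mathcal M$, and $R_j=\Psi_j(U)$ for continuous functions $\Psi_j\ge0$.

While $U$ stays in a ball on which $\Psi_j>0$, the process $Z-C_jU$ is constant. With positive probability, $U$ passes between neighbourhoods of any two points of the ball without leaving it. Hence $\Psi(u)-C_ju$ is constant on the ball.

On each component of $\{\Psi_j>0\}$, therefore, $\Psi_j$ is affine with gradient $a_j$. It vanishes on the boundary of the component, so the component is an open half-space with inward normal $a_j$. These half-spaces are disjoint, and there is at least one for each $j$ because $\theta_j>0$. They cover almost all of $\mathbb R^p$, because the zero set of $R$ is null. So there are exactly two, and they are complementary.

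This gives $J=2$ and $a_2=-a_1$. The common boundary contains the origin, since $\Psi(0)=0$. Continuity across it gives $C_1=C_2$ on $a_1^\perp$, and hence the stated form of $\Psi$. Tanaka's formula for $[a_1^\top U]_+$, compared with (3.3), gives the stated $\gamma$.

Conversely, suppose the conditions hold. Projecting the formula for $\gamma$ onto $T^\perp$ gives $\theta_1v_1+\theta_2v_2=(v_1+v_2)/2$, so $\theta_1=\theta_2=1/2$. By Tanaka's formula, $R_1=[a_1^\top U]_+$ and $R_2=[-a_1^\top U]_+$ solve (3.2), and (3.3) then has the stated form. Lemma A.5 completes the proof. ∎

### B.5 Proof of Theorem 3.2

**(i)** By (3.4), $\sum_{t\le n}b_t=O_p(n^{1/2})$. So there are $O_p(n^{1/2})$ irregular dates.

Put $e_t=\mathbf 1\{j_t=j\}(w_t-w_t^j)$. By Lemma A.1,

$$\|e_t-A_je_{t-1}\|\le Cb_t+C(\|w_t^j\|+\|w_{t-1}^j\|)\mathbf 1\{t\text{ irregular}\}.$$

Since $\sum_s\|A_j^s\|<\infty$, the Cauchy–Schwarz inequality gives $\sum_{t\le n}\|e_t\|=O_p(n^{3/4})$. The variables $\|w_t\|^2$ and $\|w_t^j\|^2$ are uniformly integrable, and $\phi$ is uniformly continuous on compact sets. Therefore

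$$n^{-1}\sum_{t\le n}|\phi(w_t)-\phi(w_t^j)|\mathbf 1\{j_t=j\}\overset p\to0.$$

As $\max_{t\le n}\|z_t\|=O_p(n^{1/2})$, we may replace $\phi(w_t)-\mathbb E\phi(w_0^j)$ by $\bar\phi_t=\phi(w_t^j)-\mathbb E\phi(w_0^j)$.

Now split the sample into blocks of fixed length $m$. By uniform integrability, we may neglect the blocks that contain an irregular date, and any incomplete block. On every other block $j_t$ is constant, and $n^{-1/2}z_t$ varies by $o_p(1)$, uniformly over blocks. So the supremum is at most

$$\Big(1+\max_{t\le n}n^{-1/2}\|z_t\|\Big)\,\frac1n\sum_{\text{blocks}}\Big|\sum_{t\in\text{block}}\bar\phi_t\Big|+o_p(1).$$

The average over blocks has mean at most $\mathbb E|m^{-1}\sum_{t=1}^m\bar\phi_t|$. By the ergodic theorem this tends to zero as $m\to\infty$.

**(ii)** Define

$$\hat\phi_j(w)=\sum_{s\ge0}\big\{\mathbb E[\phi_j(w_s^j)\mid w_0^j=w]-\mu_j\big\}.$$

The series converges geometrically, and $\hat\phi_j$ is Lipschitz. It satisfies $\hat\phi_j(w)=\phi_j(w)-\mu_j+\mathbb E\hat\phi_j(\mathcal A_j(w,u_1))$. Put

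$$D_j(w,u)=\hat\phi_j(\mathcal A_j(w,u))-\mathbb E\hat\phi_j(\mathcal A_j(w,u_1)),$$

so that $|D_j(w,u)|\le C(1+\|u\|)$. With $j=j_{t-1}$,

$$\phi_j(w_{t-1})-\mu_j=\hat\phi_{j_{t-1}}(w_{t-1})-\hat\phi_{j_t}(w_t)+D_j(w_{t-1},u_t)+r_t^\phi,$$

where

$$r_t^\phi=\hat\phi_{j_t}(w_t)-\hat\phi_j(\mathcal A_j(w_{t-1},u_t)),\qquad \gamma_\phi:=\langle r^\phi\rangle. \tag{B.3}$$

By Lemma A.1, $r^\phi$ is local, so it contributes $\gamma_\phi L$ to the limit. The telescoping terms contribute $o_p(1)$.

The conditional variance of $(u_t,D_j(w_{t-1},u_t))$ is a bounded continuous function of $w_{t-1}$. Its mean under the law of $w_0^j$ is the long-run variance $\Omega_j$ of $(u_t,\phi_j(w_t^j))$. Add the standardised sums of $D_{j_{t-1}}(w_{t-1},u_t)$ to the martingales in Step 2 of Section B.3. By part (i), any limit point $D$ is a continuous martingale such that $(U,D)$ has quadratic variation $\sum_j\Omega_j\int\mathbf 1_j\,d\lambda$.

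By the martingale representation theorem, on an extension of the probability space,

$$D=\sum_j\int\mathbf 1_j(s_j^\top dU+\tilde s_j\,d\tilde U),$$

where $(U,\tilde U)$ is a standard Brownian motion. Apply Lemma A.5 to $(U,\tilde U)$, with each $O_j$ leaving the last coordinate fixed. This shows that $\tilde U$ is independent of $(U,R,L)$, and identifies the limit. ∎

### B.6 Proof of Theorem 4.1

*Step 1: spells converge to excursions.* Let $\chi_t$ indicate a crossing. By THR it is a function of $(\zeta_{t-1},u_t)$, and for $K$ large it vanishes at regular dates. So it is local, and $\langle\chi\rangle>0$ by DGP.3. By (3.4), the standardised number of crossings converges to $\langle\chi\rangle L$.

Use a Skorokhod representation in which this convergence, and those of Theorems 3.1 and 3.2(i), hold almost surely. By THR, the first coordinate of $Z$ is nonzero wherever $\rho>0$. So any compact interval on which $\rho>0$ eventually contains no (rescaled) crossings. By (E), any neighbourhood of a zero of $\rho$ in $[0,1)$ eventually contains one.

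Almost surely $\rho(1)>0$, and no excursion has length exactly $\tau$. Hence the long spells, rescaled, converge to the excursion intervals of $\rho$ that lie in $[0,1]$ and are longer than $\tau$. The number $M$ of these is positive with positive probability.

*Step 2: a single spell.* Consider a spell converging to an excursion $(\lambda',\lambda'')$ in regime $j$, and put $\xi_t=\beta_j^\top z_t$. If $j_t=j$, then $\xi_t=\beta_j^\top S^\top w_t$.

There are $o(n)$ dates in the spell with $j_t\ne j$. At such a date, $y_t$ has the opposite (weak) sign to the first coordinate of $v_{j_t}$. This forces $\|\zeta_t\|\le Cd_t$, and so $\|\xi_t\|\le Cd_t$. By the uniform integrability of $d_t^2$, these dates contribute $o_p(n)$ to the sum of $1+\|\xi_t\|^2$.

Theorem 3.2(i) therefore gives, over the spell:

- the partial sums of $\bar\xi_t$ are uniformly $o_p(n)$;
- $n^{-3/2}\sum\bar\xi_t\bar z_t^\top\overset p\to0$;
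- $N^{-1}\sum\bar\xi_t\bar\xi_t^\top\overset p\to\Sigma_j:=\operatorname{var}(\beta_j^\top S^\top w_0^j)$.

The matrix $\Sigma_j$ is positive definite, since it dominates $\beta_j^\top\Upsilon_j\Upsilon_j^\top\beta_j$.

In Lemma A.5, choose $O_j$ so that its first $q$ rows span the row space of $C_j$, which contains $a_j$. On the excursion $L$ is constant, so

$$Z(\lambda)-Z(\lambda')=C_jO_j^\top[W(\lambda)-W(\lambda')],\qquad W_1(\lambda)-W_1(\lambda')=\rho(\lambda).$$

Thus $\beta_{j\perp}^\top[Z(\lambda)-Z(\lambda')]$ is a nonsingular linear function of $\rho$ and the increments of $W_2,\dots,W_q$. Let $W^e$ be that $q$-dimensional process, rescaled to $[0,1]$.

We finish as in Breitung (2002) and DJ (Prop. 3.1). The eigenvalues $\nu_i$ are invariant to nonsingular linear transformations of the data. After such a transformation,

$$N^{-1}\sum\bar z_t\bar z_t^\top\to\operatorname{diag}\Big(\int\bar W\bar W^\top,\ \Sigma_j\Big),\qquad N^{-3}\sum\bar S_t\bar S_t^\top\to\operatorname{diag}\Big(\int\bar V\bar V^\top,\ 0\Big).$$

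Both integrals are positive definite. Otherwise some nontrivial linear combination of the coordinates of $W^e$ would be constant, whereas $W^e$ has quadratic variation $\lambda I_q$. By the continuity of eigenvalues, $N^2(\nu_1+\dots+\nu_q)$ converges to the trace that defines $\Lambda^{(q)}$, and $N^2\nu_{q+1}\overset p\to\infty$ if $q<p$.

*Step 3: independence.* Condition on the zero set of $\rho$ and on the regimes of its excursions, which are assigned independently of $\rho$. This fixes the intervals selected, whether or not only positive spells are used. By (E), the rescaled excursions are independent standard excursions. By Lemma A.5, the rescaled increments of $W_2,\dots,W_q$ over those intervals are standard Brownian motions, independent of the excursions and of each other. ∎

## C Proofs of auxiliary lemmas

*Proof of Lemma A.1.* Let $j=j(\mathbf z)$, and write $\mathbf z=\iota(av_j+v)+e$, with $a\ge0$, $v\in T$ and $\|e\|=d(\mathbf z)$. Since $P_j$ fixes $\iota(av_j+v)$,

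$$\ell_j(\mathbf z)=a+O(d),\quad h_j(\mathbf z)=v+O(d),\quad (I-P_j)\mathbf z=O(d),\quad \zeta(\mathbf z)=a\iota v_j+O(d).$$

Also $|\ell_j(\mathbf z)|\le C\|\zeta(\mathbf z)\|$, because $\ell_j$ vanishes on $\iota T$. This gives (i).

By CVAR.2–3, $g-g_j$ depends on $\mathbf z$ only through $\zeta(\mathbf z)$. At date $t$ it is therefore $O(\omega_t)$: by DGP.2 if $t$ is irregular, and by CVAR.4 if $t$ is regular. As $F_j$ fixes $\iota\mathcal M_j$, applying the decomposition to $\mathbf z_{t-1}$ gives

$$\mathbf z_t=\iota(av_j+v)+O(\omega_t),$$

which proves (ii).

Now enlarge $K$, keeping the constant in this bound fixed. At a regular date, $a$ exceeds a large multiple of $\omega_t$. The distance from $a\iota v_j$ to any other $\iota\mathcal M_i$ is at least $ca$. So $j_t=j$, and $\ell_j$ is positive at both dates. Applying $I-P_j$ and $P_j$ to the companion form, and using CVAR.4, gives (iii) and shows that the remainders are $O(\|\zeta_{t-1}\|^{-1-\delta})$.

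By CVAR.3 the remainders depend only on $(\zeta_{t-1},u_t)$, so we may take $\mathbf z_{t-1}=\zeta_{t-1}$ in computing them. At an irregular date, every term in (3.1) is then $O(\omega_t)$. This proves (iv). ∎

*Proof of Lemma A.2.* We attribute each irregular date to the shock that is most responsible for it. With $\eta$ as in (2.2), put $\bar\eta=\eta^{1/2}$ and

$$\bar\omega_t=\max\Big\{\bar\eta^{\,t}(1+d_0),\ \max_{1\le s\le t}\bar\eta^{\,t-s}(1+\|u_s\|)\Big\}.$$

By (2.2), $\omega_t\le C\bar\omega_t$. Also $\bar\omega_i\le\bar\eta^{\,i-t}\bar\omega_t$ for $i\le t$.

Let $t$ be irregular, and suppose the maximum is attained at some $s\ge1$. Then $\omega_t\le C\bar\eta^{\,t-s}(1+\|u_s\|)$. By Lemma A.1(ii),

$$\|\zeta_{s-1}\|\le K\omega_t+C\sum_{i=s}^{t-1}\omega_i\le C\sum_{i=s}^t\bar\eta^{\,i-s}(1+\|u_s\|)\le C(1+\|u_s\|).$$

If instead the maximum is attained by the first term, then $\omega_t\le C\bar\eta^{\,t}(1+d_0)$. Summing the geometric series gives, on every path,

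$$\sum_{t=1}^\sigma\omega_t\mathbf 1\{t\text{ irregular}\}\le C(1+d_0)+C\sum_{s=1}^\sigma(1+\|u_s\|)\mathbf 1\{\|\zeta_{s-1}\|\le C(1+\|u_s\|)\}.$$

The shock $u_s$ is independent of $\zeta_{s-1}$ and of the event $\{s\le\sigma\}$. By DGP.1, the conditional mean of the $s$th summand is at most $C(1+\|\zeta_{s-1}\|)^{-1-\delta}$. Taking expectations gives the result. ∎

*Proof of Lemma A.3.* Let $f(y)=(1+y)^{1-\kappa}$ for $y\ge0$, and extend $f$ along its tangent for $y<0$. Then $f$ is concave and 1-Lipschitz. For $y\ge0$ and any $\varepsilon$,

$$f(y+\varepsilon)\le f(y)+f'(y)\varepsilon-c(1+y)^{-1-\kappa}\min\{[\varepsilon]_+,1\}^2.$$

By (3.1), $\Delta\rho_t=\varepsilon_t+O(b_t)$, where $\varepsilon_t=a_{j_{t-1}}^\top u_t$. Each $a_j^\top u_t$ has mean zero and variance one, so is positive with positive probability. Using $\rho_t\le C\|\zeta_t\|$, we obtain

$$\mathbb E_{t-1}f(\rho_t)\le f(\rho_{t-1})-c(1+\|\zeta_{t-1}\|)^{-1-\kappa}+C\,\mathbb E_{t-1}b_t.$$

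Let $\mathcal K$ have radius $k_0$, and put

$$G_N=\mathbb E_\zeta\sum_{t=1}^{\sigma\wedge N}(1+\|\zeta_{t-1}\|)^{-1-\kappa}\le N.$$

For $t\le\sigma$ we have $\|\zeta_{t-1}\|>k_0$. So Lemma A.2 gives

$$\mathbb E_\zeta\sum_{t=1}^{\sigma\wedge N}b_t\le C[1+d(\zeta)]+Ck_0^{-\kappa}G_N.$$

Summing the drift inequality, and using $f(\rho_t)\ge0$,

$$cG_N\le CV(\zeta)+Ck_0^{-\kappa}G_N.$$

The constants do not depend on $k_0$. For $k_0$ large we therefore have $G_N\le CV(\zeta)$. Letting $N\to\infty$ gives the stated bound, and also $G_\infty<\infty$.

It remains to show that $\sigma$ is finite. On $\{\sigma=\infty\}$, both $\sum_tb_t$ and $\sum_t(1+\|\zeta_t\|)^{-1-\kappa}$ are almost surely finite. By the martingale strong law, $\sum_{s\le t}\varepsilon_s=o(t^{2/3})$, so $\rho_t=o(t^{2/3})$ on this event. By (2.2) and DGP.1, $d_t=o(t^{1/2})$. Hence $\|\zeta_t\|=o(t^{2/3})$, by Lemma A.1(i). Since $\kappa\le1/2$, the second series then diverges. So $\{\sigma=\infty\}$ is null. ∎

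*Proof of Lemma A.4.* The chain $(\zeta_{t-1},u_t)$ is Harris recurrent, with invariant measure the product of $\pi$ and the law of $u_t$. Fix $\epsilon>0$, and put

$$Q=\sup_{t\ge0}\Big\{\Big\|\sum_{s\le t}\phi_s-\langle\phi\rangle N_t\Big\|-\epsilon N_t\Big\}.$$

By the ratio limit theorem in (H), $Q$ is almost surely finite from every initial state. We must show that $Q=o_p(n^{1/2})$ when the initial state varies with $n$.

By Egorov's theorem, there is a bounded set $D$ of positive Lebesgue measure such that $Q$ is tight uniformly over $\zeta_0\in D$. Let $\sigma_D$ be the hitting time of $D$.

From any point of $\mathcal K$, the chain is in $D$ after $k$ steps with probability at least some $\epsilon_0>0$. So the expected number of visits to $\mathcal K$ before $\sigma_D$ is at most $k/\epsilon_0$. In particular $\sigma_D$ is finite. By Lemma A.3, (B.2) and the strong Markov property,

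$$\mathbb E_\zeta\sum_{t=1}^{\sigma_D}b_t\le CV(\zeta).$$

Both $\phi_t$ and $\Delta N_t$ are $O(b_t)$. Hence $Q$ is at most $C\sum_{t\le\sigma_D}b_t$ plus its counterpart for the chain restarted at $\sigma_D$. Under INIT, this is

$$O_p(V(\zeta_0))+O_p(1)=O_p(n^{(1-\kappa)/2})=o_p(n^{1/2}).$$

Since $\epsilon$ was arbitrary, the result follows. ∎

*Proof of Lemma A.5.* By Lévy's characterisation, $W$ is a standard Brownian motion. Equation (3.2) reads

$$R_j=R_j(0)+\int\mathbf 1_j\,dW_1+\theta_jL,$$

so (W) shows that $R$ is a Walsh Brownian motion with local time $L$.

Let $h$ be a deterministic step function with bounded support, and put $\mathcal E_h=\exp(\int h^\top dW_{-1}-\frac12\int\|h\|^2)$. Under the measure with density $\mathcal E_h$, the process $W_1$ is still a Brownian motion, by Girsanov's theorem. So (W) applies again, and $R$ has the same law as before. That is,

$$\mathbb E[\Phi(R)\mathcal E_h]=\mathbb E\Phi(R)$$

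for every bounded measurable $\Phi$. The variables $\mathcal E_h$ are total in the $L^2$ space generated by $W_{-1}$. Hence $R$ and $W_{-1}$ are independent.

Finally, $L$ and $W_1=\rho-\rho(0)-L$ are functions of $R$, and $U=\sum_j\int\mathbf 1_jO_j^\top dW$. The law of $(U,R,L)$ is therefore determined. ∎
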